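# FedRace: The Communication Budget Needed for Federated Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated ensemble mixes $q$ pre-trained predictors, while each client receives only $C$ of them. Motivated by language modeling, we ask how large $C$ must be when the loss is the relative entropy and nothing is assumed about the predictors. For every $C<q$ and every number of clients $T\ge q^2$, we show that the minimax excess loss is

$$-\log\left(1-e^{-\Theta(s)}\right),\qquad s=\frac{C\min\{C,\log T\}}{q}.$$

Constant excess loss therefore requires, and is achieved with, a budget of order $\sqrt q+q/\log T$. Below this threshold we determine the excess loss up to an additive constant, and the lower bound holds even when the data distribution is itself an ensemble. The upper bound is attained by an algorithm in which each client returns only a short ranking of the predictors it received. For the agnostic loss, we show that even $C=q-1$ gives no worst-case improvement over uniform weights.

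## 1. Introduction

In federated learning, a server trains a model on data that stays with the clients. When the model is too large to transmit, one option is to fix $q$ base predictors and learn only their mixture weights. Hamer, Mohri, and Suresh (2020) showed that such ensembles are well suited to density estimation. Their algorithm, FEDBOOST, sends about $C$ sampled predictors per round. Its excess loss is bounded by a vanishing term plus a term of order $1/C$, with no explicit dependence on $q$.

The constants in that guarantee are bounds on the first and third derivatives of the loss. For the log loss, they depend on the likelihood ratios between predictors. These ratios are enormous for language models, since they grow exponentially with the length of the text. Without a budget, large ratios are harmless: a mixture of $q$ arbitrary known densities can be learned with expected relative entropy $O(q/T)$ (Compton et al., 2026). This leads to our question. *If nothing is assumed about the base predictors, how many of them must a client see?*

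Uniform weights have excess loss at most $\log q$ and need no communication. We determine how much of this $\log q$ a given budget removes.

- **Small budgets.** For $s\le1$, the minimax excess loss is $\log(1/s)\pm O(1)$. A budget of $C$ saves $2\log C$ nats with unlimited clients, and $\log C+\log\log T$ nats when $\log T\le C$. In particular, no budget independent of $q$ gives bounded excess loss.
- **Large budgets.** For $s\ge1$, the excess loss decays exponentially in $s$. With unlimited clients we find it up to a factor polynomial in $q$. It equals $\exp(-(1+o(1))C^2/(2q))$ for $\sqrt{q\log q}\ll C\ll q$.
- **Algorithm.** FEDRACE attains these rates with uniformly sampled predictors.
- **Agnostic loss.** For the loss on the worst domain, the excess remains $\log q$ for every $C<q$.

### 1.1. Related work

Our setting is an instance of learning with limited attribute observation (Cesa-Bianchi et al., 2011; Hazan & Koren, 2012). Bullins et al. (2016) showed that the absolute and hinge losses have positive error floors there. Saad and Blanchard (2021) showed that two experts per round suffice to compete with the best single expert at a fast rate. These results concern bounded attributes or Lipschitz losses. We compete with the best mixture under an unbounded loss, and we are not aware of an earlier bound for this problem that is free of assumptions on the predictors.

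The scale $\sqrt q$ is familiar from approximate inclusion–exclusion and the approximate degree of AND (Linial & Nisan, 1990; Kahn et al., 1996; Buhrman et al., 1999). The closest result is due to Chierichetti et al. (2024). They used approximate degree to show that slates of size $\Theta(\sqrt q)$ are necessary and sufficient to predict the choices of a random utility model with small constant error.

The log loss requires more in both directions. Our upper bound needs *multiplicative* estimates of all winning probabilities, at every budget and with controlled variance. Our lower bound needs $\Omega(1/s)$ indistinguishable distributions whose winners lie in disjoint sets with probability close to one. It must also hold against a learner who sees the numerical values.

Gains of a factor $\log T$ through polynomial approximation appear in property estimation (Wu & Yang, 2018; 2019). Zhang and Amini (2026) find a similar gain, and an identification floor, for voting ensembles in which every model is sampled finitely often. We credit individual techniques where they are used.

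## 2. Learning scenario

We write $[q]=\{1,\dots,q\}$ with $q\ge2$, and $\Delta_q$ for the probability simplex. Logarithms are natural.

### 2.1. Losses

Let $\mathcal Y$ be a finite set and $\mathbb H=(h_1,\dots,h_q)$ a collection of strictly positive distributions on $\mathcal Y$. For $\alpha\in\Delta_q$, let $h_\alpha=\sum_k\alpha_kh_k$. The *standard loss* on a distribution $\mathcal D$ is

$$\mathcal L_{\mathcal D}(h)=\mathrm{KL}(\mathcal D\,\|\,h).$$

Given domains $\mathcal D_1,\dots,\mathcal D_p$, the *agnostic loss* (Mohri et al., 2019) is $\max_j\mathcal L_{\mathcal D_j}(h)$. In both cases, the *excess loss* of $\alpha$ is the loss of $h_\alpha$ minus that of the best ensemble.

### 2.2. Federated ensembles under a budget

The server knows $\mathbb H$. In round $t\in[T]$, a new client holds an independent sample $y_t\sim\mathcal D$. The server sends at most $C$ base predictors and learns their values $h_k(y_t)$. It may randomize, and it may choose each predictor after seeing all earlier values. Finally, it outputs $\hat\alpha\in\Delta_q$. We study

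$$\mathcal E(q,C,T)=\sup_{\mathcal Y,\mathbb H}\ \inf_{\text{protocols}}\ \sup_{\mathcal D}\ \Big(\mathbb E\,\mathcal L_{\mathcal D}(h_{\hat\alpha})-\min_{\alpha}\mathcal L_{\mathcal D}(h_\alpha)\Big)$$

and its limit $\mathcal E(q,C,\infty)$ as $T\to\infty$.

The budget is a hard cap on the number of predictors evaluated on one data point, summed over all visits to its owner. The model covers every reply computed from these evaluations, including FEDBOOST's gradients. It excludes uploading $y_t$ itself or sending newly trained predictors.

## 3. Optimal budget for density estimation

In this section, we state the characterization and prove its lower bound.

### 3.1. Definitions and main result

Throughout, let

$$s=\frac{C\min\{C,\log T\}}{q},\qquad \Phi(x)=-\log(1-e^{-x}).$$

The function $\Phi$ is decreasing and is its own inverse. It behaves as $\log(1/x)$ near zero and as $e^{-x}$ near infinity.

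**Theorem 1.** *There are absolute constants $c_1,c_2>0$ such that, for all $1\le C<q$ and $T\ge q^2$,*

$$\Phi(c_2s)\le\mathcal E(q,C,T)\le\Phi(c_1s).$$

Thus, among budgets $C<q$, excess loss $\epsilon$ requires and is achieved with a budget of order

$$\sqrt{q\,\Phi(\epsilon)}+\frac{q\,\Phi(\epsilon)}{\log T}.$$

The next definition measures what one round can detect.

**Definition 1.** *For a finitely supported signed measure $\sigma$ on vectors, let $\|\sigma\|_C=\max_f|\int f\,d\sigma|$. The maximum is over functions with values in $[-1,1]$ computed by decision trees that read at most $C$ coordinates.*

Given the past and the server's randomness, a round is such a tree. Suppose the vector $(h_k(y))_k$ has law $Q$ in one instance and $Q'$ in another. Coupling round by round shows that the two transcripts have total variation distance

$$\mathrm{TV}\le\tfrac T2\|Q-Q'\|_C.\tag{1}$$

### 3.2. Lower bound for small budgets

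We divide the predictors into blocks and hide which block explains the data. Fix an integer $1\le n\le C+1$ and let $m=2^{14}Cn$. In the next two lemmas, $[q]$ is partitioned into blocks $B_1,\dots,B_M$ of size $m$. A construction is *symmetric* if permuting the coordinates in a way that preserves the partition only relabels the block index. We write $\delta_0$ for the unit mass at zero.

**Lemma 1.** *There is a symmetric construction of nonnegative measures $G_b,\bar E$ and signed measures $E_b$ on $\{0,1\}^q$ with the following properties.*

1. *$G_b$ is supported on nonzero vectors whose ones all lie in $B_b$.*
2. *$|E_b|\le\bar E$ pointwise, and $\bar E$ has mass at most $1/4$.*
3. *The measure $\sigma_b=G_b-\delta_0+E_b$ has total mass zero and $\|\sigma_b\|_C\le\rho$, where $\rho=8ne^{-n}$ if $n\le C$ and $\rho=0$ if $n=C+1$.*

The proof is in Appendix A.1. The lemma says that we can raise block $b$ almost invisibly, at the cost of a remainder $E_b$. The remainder is dominated by a small measure that does not depend on $b$. We can therefore repeat the operation on the remainder, one level higher. Letting the highest active level decide is an idea familiar from ODD-MAX-BIT and its compositions (Beigel, 1994; Thaler, 2016).

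Let $A_b$ be the set of vectors whose maximal coordinates all lie in $B_b$. These sets are disjoint.

**Lemma 2.** *For every $J\ge1$, there is a symmetric family of distributions $Q_1,\dots,Q_M$ on $\{0,\dots,J\}^q$ such that $Q_b(A_b)\ge1-2^{-J}$ and $\|Q_b-Q_{b'}\|_C\le4\rho$ for all $b,b'$.*

*Proof.* For $V$ on $\{0,\dots,j-1\}^q$ and $\sigma$ on $\{0,1\}^q$, let $V\odot_j\sigma$ be the image of $V\otimes\sigma$ under the coordinatewise map $(z,x)\mapsto\max(z,jx)$. Note that $V\odot_j\delta_0=V$. Set $U_0=V_{b,0}=\delta_0$ and

$$U_j=2\,U_{j-1}\odot_j\bar E,\qquad V_{b,j}=V_{b,j-1}\odot_jE_b+U_{j-1}\odot_j\bar E.$$

By induction and property 2, we have $0\le V_{b,j}\le U_j$, and $U_j$ has mass at most $2^{-j}$. Define the nonnegative measures

$$\tilde Q_b=\sum_{j=1}^JV_{b,j-1}\odot_jG_b+V_{b,J},\qquad \tilde Q_0=\delta_0+\sum_{j=1}^JU_{j-1}\odot_j\bar E.$$

Substituting the recursion gives a telescoping sum:

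$$\sum_{j=1}^JV_{b,j-1}\odot_j\sigma_b=\tilde Q_b-\tilde Q_0.$$

Since $\sigma_b$ has mass zero, all these measures have the same mass as $\tilde Q_0$, which is at least one. Let $Q_b$ and $Q_0$ be their normalizations.

If $f$ is a tree of depth $C$, then so is $x\mapsto f(\max(z,jx))$ for each fixed $z$. Hence $\|Q_b-Q_0\|_C\le\sum_j2^{-(j-1)}\rho\le2\rho$. Finally, each $V_{b,j-1}\odot_jG_b$ is supported on $A_b$, and $V_{b,J}$ has mass at most $2^{-J}$. □

For $n=C+1$, this gives order $q/C^2$ distributions with identical $C$-wise marginals and essentially disjoint sets of winners. We now realize the distributions of Lemma 2 as ensembles of a single collection of predictors.

**Theorem 2.** *Let $T\ge q^2$. There is a collection $\mathbb H$ such that every protocol, even one allowed to output an arbitrary distribution $\hat h$, satisfies*

$$\mathbb E\,\mathrm{KL}(\mathcal D\,\|\,\hat h)\ge\log(1/s)-15$$

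*for some $\mathcal D\in\operatorname{conv}(\mathbb H)$. All log-likelihood ratios in $\mathbb H$ are $O(\log^2T)$.*

*Proof.* We may assume $\log(1/s)>15$. Take $n=\min\{C+1,\lceil4\log T\rceil\}$, so that $m\le5\cdot2^{14}sq$. Then $M=\lfloor q/m\rfloor$ satisfies $\log M\ge\log(1/s)-13$. In particular, $q\ge2^{15}$ and $T\ge2^{30}$. We construct $Mm$ predictors and let any remaining ones be copies of $h_1$.

*The predictors.* Let $\epsilon=T^{-2}$, $J=\lceil\log_2(1/\epsilon)\rceil$ and $\Lambda=2q/\epsilon$. Take $Q_b$ from Lemma 2, and put $\bar Q=\frac1M\sum_bQ_b$ and $w(z)=\sum_k\Lambda^{z_k}$. For a large integer $K$, let $\mathcal Y$ contain $\lceil K\bar Q(z)/w(z)\rceil$ points of each *type* $z$. On a point $y$ of type $z$, set

$$h_k(y)=\Lambda^{z_k}/Z.$$

By symmetry, the normalizer $Z$ is the same for all $k$. Summing over $k$ shows that $MmZ/K\to1$ as $K\to\infty$. Evaluating $h_k$ reveals exactly $z_k$, and the log-likelihood ratios are at most $J\log\Lambda$.

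*The data distributions.* Let $\mathcal D_b=\frac1m\sum_{k\in B_b}h_k$, and let $Q_b'$ be the law of the type under $\mathcal D_b$. For $z\in A_b$,

$$\lim_{K\to\infty}Q'_b(z)=M\bar Q(z)\,\frac{\sum_{k\in B_b}\Lambda^{z_k}}{w(z)}\ge(1-\epsilon/2)\,Q_b(z).$$

Fix $K$ so large that $Q_b'\ge(1-\epsilon)Q_b$ on $A_b$ for every $b$. Then $Q_b'(A_b)\ge1-2\epsilon$ and $\|Q_b'-Q_b\|_1\le4\epsilon$. Therefore

$$\|Q_b'-Q_1'\|_C\le8\epsilon+4\rho\le9/T^2.$$

By (1), the transcripts under $\mathcal D_b$ and $\mathcal D_1$ are within total variation distance $5/T$.

*The loss.* Identify $A_b$ with the points whose type lies in it, and put

$$\ell_b=\log\frac{2}{\hat h(A_b)+1/M}\in[0,\log 2M].$$

Disjointness and Jensen's inequality give $\frac1M\sum_b\ell_b\ge\log M$ for every $\hat h$. By data processing,

$$\mathrm{KL}(\mathcal D_b\|\hat h)\ge(1-2\epsilon)\log\frac1{\hat h(A_b)}-\log2\ge\ell_b-2\epsilon\log 2M-2\log2.$$

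The expectations of $\ell_b$ under $\mathcal D_b$ and $\mathcal D_1$ differ by at most $(5/T)\log 2M$. The expected loss, averaged over $b$, is thus at least

$$\log M-(5/T+2\epsilon)\log 2M-2\log2\ge\log M-2.\qquad\square$$

### 3.3. Lower bound for large budgets

With a larger budget, the server can still fail to notice a single predictor that is occasionally much better than all the others. For $\psi\colon\{0,\dots,q-1\}\to\mathbb R$, define a signed measure on $\{0,1\}^{q-1}$ by $\tilde\psi(x)=\psi(|x|)/\binom{q-1}{|x|}$. We say that $\psi$ *annihilates* $P$ if $\sum_r\psi(r)P(r)=0$.

**Lemma 3.** *Let $\|\psi\|_1\le1$ and $\psi(0)>0$. Suppose that $\psi$ annihilates all polynomials of degree less than $C$, or that $\|\tilde\psi\|_C\le1/(2T)$. Then $\mathcal E(q,C,T)\ge\psi(0)/8$.*

**Theorem 3.** *There is an absolute constant $c_3$ such that $\mathcal E(q,C,T)\ge e^{-c_3(1+s)}$ for all $C<q$ and $T\ge q^2$.*

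The proofs are in Appendices A.2 and A.3.

*Proof of the lower bound in Theorem 1.* Take $c_2\ge e^{16}$. If $s\le e^{-16}$, then

$$\Phi(c_2s)\le\log\left(1+\frac1{c_2s}\right)\le\log(1/s)-15,$$

and Theorem 2 applies. Otherwise $c_2s\ge1$, so $\Phi(c_2s)\le2e^{-c_2s}$. For a sufficiently large absolute constant $c_2$, this is at most $e^{-c_3(1+s)}$, and Theorem 3 applies. □

## 4. Algorithms

The negative gradient of the loss has coordinates $g_k(\alpha)=\mathbb E_{y\sim\mathcal D}[h_k(y)/h_\alpha(y)]$. A client cannot approximate the denominator, because a predictor it has not received may dominate the sum.

We use instead the classical exponential race, also known as the Gumbel-max trick. If predictor $k$ finishes at an independent exponential time of rate $\alpha_kh_k(y)$, it wins with probability $\alpha_kh_k(y)/h_\alpha(y)$. A client can run this race among its own $C$ predictors. It then observes the restriction of one global ranking to a random subset.

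### 4.1. Standard federated ensemble

FEDRACE, given in Figure 1, awards a score $a_j$ to the predictor in local position $j$, where position $0$ is the winner. Scores may be negative. The weights are updated by mirror descent with the logarithmic barrier, a standard tool for bandits and portfolios (Foster et al., 2016; Luo et al., 2018).

> **Algorithm FEDRACE**
>
> **Initialization:** $\alpha_1=(1/q,\dots,1/q)$ and $F(\alpha)=-\sum_k\log\alpha_k$.
>
> **Parameters:** scores $a=(a_0,\dots,a_{C-1})$ and step size $\eta$.
>
> For $t=1$ to $T$:
>
> 1. Draw a uniform $C$-subset $S_t\subseteq[q]$ and send $(h_k,\alpha_{k,t})_{k\in S_t}$.
> 2. The client draws independent $X_k\sim\mathrm{Exp}(1)$ and returns $S_t$ sorted by increasing $X_k/(\alpha_{k,t}h_k(y_t))$.
> 3. Set $Z_{k,t}=a_j$ if $k$ is in position $j$, and $Z_{k,t}=0$ if $k\notin S_t$. Set $\hat g_{k,t}=Z_{k,t}/\alpha_{k,t}$.
> 4. Set $\alpha_{t+1}=\operatorname{argmax}_{\alpha\in\Delta_q}\ \eta\langle\alpha,\hat g_t\rangle-\mathsf B_F(\alpha\,\|\,\alpha_t)$.
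>
> **Output:** $\alpha^A=\frac1T\sum_t\alpha_t$.

*Figure 1. The FEDRACE algorithm. Here $\mathsf B_F$ is the Bregman divergence of $F$.*

Let $J_r$ be the number of marked items in a uniform $(C-1)$-subset of $q-1$ items, $r$ of which are marked. A predictor in global position $r$ has expected score

$$P_a(r)=\frac Cq\,\mathbb E[a_{J_r}].$$

We call $P_a$ the *profile* of $a$. Summing the scores of all predictors gives $\sum_{r=0}^{q-1}P_a(r)=\sum_ja_j$.

**Properties 1.** *The profile $P_a$ is nonnegative on $\{0,\dots,q-1\}$, sums to one, and has $P_a(0)>0$.*

Under these properties, $\hat g_t$ may be heavily biased, but its mean is at least $P_a(0)g(\alpha_t)$ in every coordinate. For the log loss, this one-sided guarantee suffices.

**Theorem 4.** *Suppose Properties 1 hold, $T\ge q^2$, and $\eta=\sqrt{q\log T/T}\,/\,(2\|a\|_2)$. For every $\mathbb H$ and $\mathcal D$, the expected excess loss of* FEDRACE *is at most*

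$$\log\frac1{P_a(0)}+4\|a\|_2\sqrt{\frac{q\log T}{T}}.$$

The proof is in Appendix B. The choice $a=(1,0,\dots,0)$ has $P_a(0)=C/q$, which gives the following.

**Corollary 1.** *If $T\ge q^2$ and each client returns only its winner, the expected excess loss is at most $\log(q/C)+4\sqrt{q\log T/T}$.*

### 4.2. Improved algorithms via signed scores

Negative scores let us cancel the credit received by predictors that win locally but lose globally. The task is to concentrate a nonnegative polynomial at $r=0$ while keeping $\|a\|_2$ small. Quantum minimum finding (Dürr & Høyer, 1996) suggests that a quadratic gain is possible. We obtain it, together with a bound on the scores, from Hahn polynomials.

**Lemma 4.** *Let $C\le q/2$, and let $d$ be an integer with $0\le d\le(C-1)/2$. There are explicit scores satisfying Properties 1 such that $a_j=0$ for $j>2d$ and*

$$P_a(0)\ge1-e^{-(d+1)C/(4q)},\qquad\|a\|_2\le e^{8d}.$$

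The proof is in Appendix C.2. With these scores, a client reports only its first $2d+1$ finishers.

**Corollary 2.** *The upper bound of Theorem 1 holds with $c_1=2^{-23}$. It is attained with replies of $O(\min\{C,\log T\})$ indices.*

*Proof.* Use the budget $C'=\min\{C,\lfloor q/2\rfloor\}\ge C/2$, and take

$$d=\min\left\{\left\lfloor\frac{C'-1}2\right\rfloor,\left\lfloor\frac{\log T}{64}\right\rfloor\right\}.$$

Then $d+1\ge\min\{C,\log T\}/64$. The first term in Theorem 4 is therefore at most $\Phi(x)$, where $x=s/512$. Since $q\le\sqrt T$ and $s\le\log T$, the second term is at most

$$4T^{-1/8}\sqrt{\log T}\le7T^{-1/16}\le7e^{-x}.$$

For $u\le x$, we have $\Phi(u/2)=\Phi(u)+\log(1+e^{-u/2})\ge\Phi(u)+e^{-x}/2$. Applying this fourteen times gives $\Phi(x)+7e^{-x}\le\Phi(2^{-14}x)$. □

With unlimited clients the size of the scores is irrelevant, and we can identify the constant in the exponent.

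**Theorem 5.** *For $1\le C<q$, let $\omega=\prod_{i=0}^{C-1}\frac{q-1-i}{q+i}$. Then*

$$\tfrac18\sqrt{\omega/q}\ \le\ \mathcal E(q,C,\infty)\ \le\ q\sqrt\omega.$$

The proof is in Appendix C.3. For $C=o(q)$, we have $\log(1/\omega)=(1+o(1))C^2/q$, which gives the rate stated in the introduction. For $C=q-1$, we have $\omega=1/\binom{2q-2}{q-1}$. Withholding a single predictor thus costs $2^{-q}$, up to polynomial factors.

### 4.3. Agnostic federated ensembles

FEDRACE never estimates the value of the loss. The agnostic objective requires comparing such values across domains, and a budget makes this impossible. Here the server may choose the domain of each client.

**Theorem 6.** *For every $\delta>0$, there are a collection $\mathbb H$ and $q$ instances, each with $q$ domains, such that the following holds. For every $C<q$ and every $T$, any protocol has expected excess agnostic loss at least $\log q-\delta$ on one of the instances.*

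The proof is in Appendix D. The bound is tight, since the uniform ensemble is at least $h_\alpha/q$ for every $\alpha$. The instances do not depend on $T$, and they can be told apart when $C=q$.

## 5. Conclusion

We characterized the excess relative entropy of federated ensembles for all $C<q$ and $T\ge q^2$. Without assumptions on the predictors, constant excess loss takes a budget of order $\sqrt q$ with unlimited clients and $q/\log q$ with polynomially many. Uniformly sampled predictors and short rankings attain these rates. Our results are worst-case, we have not optimized their constants, and we have not evaluated FEDRACE empirically. The range $T<q^2$ remains open, as does the rate above the threshold when $\mathcal D$ is itself an ensemble.

## References

Beigel, R. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 1994.

Buhrman, H., Cleve, R., de Wolf, R., and Zalka, C. Bounds for small-error and zero-error quantum algorithms. In *FOCS*, 1999.

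Bullins, B., Hazan, E., and Koren, T. The limits of learning with missing data. In *NIPS*, 2016.

Cesa-Bianchi, N., Shalev-Shwartz, S., and Shamir, O. Efficient learning with partially observed attributes. *JMLR*, 2011.

Chierichetti, F., Giacchini, M., Kumar, R., Panconesi, A., and Tomkins, A. Tight bounds for learning RUMs from small slates. In *NeurIPS*, 2024.

Compton, S., Lugosi, G., Mourtada, J., Qian, J., and Zhivotovskiy, N. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.

Coppersmith, D. and Rivlin, T. J. The growth of polynomials bounded at equally spaced points. *SIAM Journal on Mathematical Analysis*, 1992.

Dürr, C. and Høyer, P. A quantum algorithm for finding the minimum. arXiv:quant-ph/9607014, 1996.

Foster, D. J., Li, Z., Lykouris, T., Sridharan, K., and Tardos, É. Learning in games: Robustness of fast convergence. In *NIPS*, 2016.

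Hamer, J., Mohri, M., and Suresh, A. T. FedBoost: Communication-efficient algorithms for federated learning. In *ICML*, 2020.

Hazan, E. and Koren, T. Linear regression with limited observation. In *ICML*, 2012.

Kahn, J., Linial, N., and Samorodnitsky, A. Inclusion-exclusion: Exact and approximate. *Combinatorica*, 1996.

Koekoek, R., Lesky, P. A., and Swarttouw, R. F. *Hypergeometric Orthogonal Polynomials and Their q-Analogues*. Springer, 2010.

Linial, N. and Nisan, N. Approximate inclusion-exclusion. *Combinatorica*, 1990.

Luo, H., Wei, C.-Y., and Zheng, K. Efficient online portfolio with logarithmic regret. In *NeurIPS*, 2018.

Mohri, M., Sivek, G., and Suresh, A. T. Agnostic federated learning. In *ICML*, 2019.

Saad, E. M. and Blanchard, G. Fast rates for prediction with limited expert advice. arXiv:2110.14485, 2021.

Špalek, R. A dual polynomial for OR. arXiv:0803.4516, 2008.

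Thaler, J. Lower bounds for the approximate degree of block-composed functions. In *ICALP*, 2016.

Wu, Y. and Yang, P. Sample complexity of the distinct elements problem. *Mathematical Statistics and Learning*, 2018.

Wu, Y. and Yang, P. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

Zhang, Z. and Amini, A. A. Two sample sizes in test-time LLM ensembling: Buffered ERM and minimax theory. arXiv:2610.21363, 2026.

## A. Proofs of the lower bounds

### A.1. Proof of Lemma 1

We use a finite difference supported on squares, as in Špalek (2008). Let $\theta_j=j^2/(16Cn)$ for $0\le j\le n$, and set

$$\gamma_0=1,\qquad\gamma_j=2(-1)^j\binom{2n}{n+j}\Big/\binom{2n}n\quad(1\le j\le n).$$

Then $|\gamma_j|\le2$. A difference of order $2n$ annihilates polynomials of lower degree, so $\sum_{j=-n}^n(-1)^j\binom{2n}{n+j}j^{2k}=0$ for $k<n$. Equivalently,

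$$\sum_{j=0}^n\gamma_j\theta_j^k=0\qquad(0\le k<n).\tag{2}$$

Let $\tau=\theta_1/64$, and draw $\xi_1,\dots,\xi_M$ independently and uniformly from $[0,1]$. Let $\mu_\theta$ be the law of a vector whose coordinates are conditionally independent Bernoulli variables, with mean $\theta\xi_i$ in block $i$. Define $\mu_{b,\theta}$ in the same way, except that the mean in block $b$ is $\theta\xi_b+\tau\min\{\xi_b,1-\xi_b\}$. Since $\theta_n\le1/8$, these are valid means at every $\theta_j$.

Let $G_b$ be the restriction of $\mu_{b,0}$ to nonzero vectors, and set

$$E_b=\mu_{b,0}(\{0\})\,\delta_0+\sum_{j=1}^n\gamma_j(\mu_{b,\theta_j}-\mu_{\theta_j}),\qquad\bar E=\frac{\delta_0}8+\sum_{j=1}^n\frac{\mu_{\theta_j}}{16j^2}.$$

Symmetry and property 1 are immediate.

*Property 2.* At $\theta=0$, the mean in block $b$ is uniform on $[0,\tau/2]$. Hence

$$\mu_{b,0}(\{0\})=\frac2\tau\int_0^{\tau/2}(1-u)^m\,du\le\frac2{\tau m}=\frac18.$$

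For $\theta\ge\theta_1$, the map $\xi\mapsto\theta\xi+\tau\min\{\xi,1-\xi\}$ is a bijection from $[0,1]$ to $[0,\theta]$ with slopes $\theta\pm\tau$. Relative to the uniform law on $[0,\theta]$, the perturbed mean therefore has a density within $2\tau/\theta$ of one. It follows that $|\mu_{b,\theta_j}-\mu_{\theta_j}|\le\mu_{\theta_j}/(32j^2)$, and so $|E_b|\le\bar E$. The mass of $\bar E$ is at most $1/8+\pi^2/96<1/4$.

*Property 3.* Since $\mu_0=\delta_0$, we have $\sigma_b=\sum_{j=0}^n\gamma_j(\mu_{b,\theta_j}-\mu_{\theta_j})$, which has mass zero.

Fix $\xi$ and a tree of depth $C$ with values in $[-1,1]$ and no repeated queries. Under either family, its conditional mean is a polynomial $f(\theta)$ of degree at most $C$. If the root coordinate has mean $v+\theta\xi_i$, then

$$f=vf_1+(1-v)f_0+\theta\xi_i(f_1-f_0),$$

where $f_0,f_1$ are the means of the subtrees. By induction on the depth, the coefficient of $\theta^k$ in $f$ is at most $2^k\binom Ck$ in absolute value. By (2),

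$$\Big|\sum_j\gamma_jf(\theta_j)\Big|\le2n\sum_{k=n}^C\left(\frac{2eC\theta_n}k\right)^k\le2n\sum_{k=n}^C(e/8)^k.$$

This is zero if $n=C+1$. Otherwise it is at most $4ne^{-n}$, because $e/8<1/e$. Averaging over $\xi$ and adding the bounds for the two families proves the claim. □

### A.2. Proof of Lemma 3

Let $\mathcal Y=\{0,1,2,3\}^q$ and $h_k(z)\propto\Lambda^{z_k}$, with $\Lambda>1$. The normalizers are equal. For each $x\in\{0,1\}^{q-1}$, let $Q_\pm$ put mass $|\tilde\psi(x)|$ on

$$z=\big(1+2x_1,\ \dots,\ 1+2x_{q-1},\ 1\pm\operatorname{sign}\tilde\psi(x)\big).$$

Both distributions put their remaining mass on $(3,\dots,3,0)$.

*The transcripts are close.* For a tree $f$ of depth $C$,

$$\int f\,d(Q_+-Q_-)=\sum_x\tilde\psi(x)\big[f(1+2x,2)-f(1+2x,0)\big].$$

Leaves whose paths do not read the last coordinate cancel in the bracket. The bracket is thus a polynomial in $x$ of degree less than $C$. A product of $k$ distinct variables has $\tilde\psi$-integral

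$$\sum_r\psi(r)\binom rk\Big/\binom{q-1}k.\tag{3}$$

The first hypothesis therefore gives $\|Q_+-Q_-\|_C=0$. The second gives $\|Q_+-Q_-\|_C\le2\|\tilde\psi\|_C\le1/T$. In both cases, (1) gives $\mathrm{TV}\le1/2$.

*No weights are good for both.* Up to terms independent of $\alpha$, the two losses are

$$F^\Lambda_\pm(\alpha)=-\mathbb E_{Q_\pm}\log\sum_k\alpha_k\Lambda^{z_k-\max z}.$$

As $\Lambda\to\infty$, these continuous functions increase to

$$F_\pm(\alpha)=-\mathbb E_{Q_\pm}\log\sum_{k\in\operatorname{argmax}z}\alpha_k.$$

By monotonicity and compactness, their minima converge to those of the limits. The same holds for the minimum of their sum.

Write $\delta=\psi(0)$ and $\alpha=((1-t)\beta,t)$ with $\beta\in\Delta_{q-1}$. The maximizing sets under $Q_+$ and $Q_-$ differ only at $x=0$, where they are $\{q\}$ and $[q-1]$ respectively. Elsewhere they exclude $q$. Hence, for a common function $\Psi$,

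$$F_+=-\delta\log t-(1-\delta)\log(1-t)+\Psi(\beta),\qquad F_-=-\log(1-t)+\Psi(\beta).$$

Writing $\mathrm{kl}$ for the binary relative entropy, we get

$$\min(F_++F_-)-\min F_+-\min F_-=\min_t\big[\mathrm{kl}(\delta\|t)+\mathrm{kl}(0\|t)\big].$$

The last minimum is attained at $t=\delta/2$ and exceeds $\mathrm{kl}(0\|\delta/2)>\delta/2$. For large $\Lambda$, the two excess losses of every $\alpha$ therefore sum to at least $\delta/2$. The two expected excess losses sum to at least $(\delta/2)(1-\mathrm{TV})\ge\delta/4$, so one of them is at least $\delta/8$. □

### A.3. Proof of Theorem 3

We use the theorem of Coppersmith and Rivlin (1992). It gives absolute constants $A,B$ such that a polynomial of degree $k\le N$ that is bounded by one in absolute value on $\{0,\dots,N\}$ is bounded by $Ae^{Bk^2/N}$ on $[0,N]$. The following consequence is essentially the argument of Buhrman et al. (1999).

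*Claim.* For $1\le n\le R$, there is a $\psi$ supported on $\{0,\dots,R\}$ that annihilates all polynomials of degree less than $n$, with $\|\psi\|_1=1$ and $\psi(0)\ge e^{-O(1+n^2/R)}$.

For $n=1$, take $\psi=(\delta_0-\delta_1)/2$. Otherwise, let $P$ have degree less than $n$ and satisfy $|P|\le1$ on $\{1,\dots,R\}$. Apply the cited theorem on $[1,R]$, followed by the extremal property of the Chebyshev polynomial $\mathsf T_{n-1}$. Since $\mathsf T_k(1+u)\le e^{k\sqrt{2u}}$,

$$|P(0)|\le Ae^{Bn^2/(R-1)}\,\mathsf T_{n-1}\Big(1+\frac2{R-1}\Big)\le e^{O(1+n^2/R)}.$$

By linear programming duality, there are coefficients $v_r$ with $\|v\|_1\le e^{O(1+n^2/R)}$ such that $P(0)=\sum_{r=1}^Rv_rP(r)$ for all $P$ of degree less than $n$. Normalizing $\delta_0-v$ proves the claim.

We now apply Lemma 3 in three cases.

*Case 1: $C\le\log T$.* Use the claim with $n=C$ and $R=q-1$. The first hypothesis of Lemma 3 holds, and $n^2/R\le2s$.

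*Case 2: $\log T<C\le(q-1)/16$.* Use the claim with

$$n=\lceil\log4T\rceil\le3\log T,\qquad R=\left\lfloor\frac{n(q-1)}{16C}\right\rfloor.$$

Then $n\le R\le q-1$ and $n^2/R\le192s$.

To bound $\|\tilde\psi\|_C$, pad a tree so that every path reads exactly $C$ distinct coordinates. By exchangeability, the $\tilde\psi$-mass of the leaf with answers $u\in\{0,1\}^C$ equals that of the event $\{(x_1,\dots,x_C)=u\}$. Expand the indicators of these events into monomials. Each monomial of degree $k$ occurs for $2^k$ strings $u$, with coefficient $\pm1$. By (3),

$$\|\tilde\psi\|_C\le\sum_{k=n}^C2^k\binom Ck\left(\frac R{q-1}\right)^k\le\sum_{k\ge n}(e/8)^k\le2e^{-n}\le\frac1{2T}.$$

Thus the second hypothesis holds.

*Case 3: $C>\log T$ and $C>(q-1)/16$.* Take $\psi=\delta_0/(2T)$, which satisfies the second hypothesis. Since $s\ge(\log T)/32$, we have $\psi(0)\ge e^{-32s}/2$. □

## B. Convergence guarantee of FEDRACE (Theorem 4)

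For the analysis, draw $X_k$ for all $q$ predictors, independently of $S_t$, and let $r_k$ be the global position of $k$. Given the global ranking, $Z_{k,t}$ has mean

$$P_a(r_k)\ge P_a(0)\,\mathbf 1\{r_k=0\}.$$

Given $y_t$ and the past, $r_k=0$ with probability $\alpha_{k,t}h_k(y_t)/h_{\alpha_t}(y_t)$. Consequently,

$$\mathbb E[\hat g_{k,t}\mid\text{past}]\ge P_a(0)\,g_k(\alpha_t),\qquad\langle\alpha_t,\hat g_t\rangle=\sum_ja_j=1.\tag{4}$$

Let $\alpha^*$ be optimal and $u=(1-1/T)\alpha^*+\alpha_1/T$. Then

$$\mathsf B_F(u\|\alpha_1)=-\sum_k\log(qu_k)\le q\log T.$$

Put $v_k=\alpha_{k,t+1}/\alpha_{k,t}-1$. The optimality condition in step 4 and the three-point identity for Bregman divergences give

$$\eta\langle u-\alpha_t,\hat g_t\rangle\le\mathsf B_F(u\|\alpha_t)-\mathsf B_F(u\|\alpha_{t+1})+\sum_k\big[\eta Z_{k,t}v_k-v_k+\log(1+v_k)\big].$$

Since $q\log T\le T$, we have $|\eta Z_{k,t}|\le1/2$. For $|x|\le1/2$,

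$$\sup_{v>-1}\big[xv-v+\log(1+v)\big]=-x-\log(1-x)\le x^2.$$

The sum over $k$ is therefore at most $\eta^2\|a\|_2^2$. Sum over $t$, take expectations, and use (4) together with $g\ge0$. This yields

$$P_a(0)\Big(1-\frac1T\Big)\frac1T\sum_t\mathbb E\langle\alpha^*,g(\alpha_t)\rangle\le1+\frac{q\log T}{\eta T}+\eta\|a\|_2^2=1+\frac52\|a\|_2\sqrt{\frac{q\log T}T}.\tag{5}$$

By Jensen's inequality,

$$\mathcal L_{\mathcal D}(h_{\alpha_t})-\mathcal L_{\mathcal D}(h_{\alpha^*})=\mathbb E_{\mathcal D}\log\frac{h_{\alpha^*}}{h_{\alpha_t}}\le\log\langle\alpha^*,g(\alpha_t)\rangle.$$

Convexity of the loss, concavity of the logarithm and (5) now bound the expected excess loss of $\alpha^A$ by

$$\log\frac1{P_a(0)}+\frac2T+\frac52\|a\|_2\sqrt{\frac{q\log T}T}.$$

Finally, $\|a\|_2\ge1/\sqrt q$ and $T\ge4$ imply $2/T\le\|a\|_2\sqrt{q\log T/T}$. □

## C. Construction of the scores

We write $x^{\underline k}$ and $x^{\overline k}$ for falling and rising factorials.

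### C.1. Hahn polynomials

Fix an integer $0\le\beta\le q-1$, and put

$$N=q-1-\beta,\qquad W(r)=\binom{q-1-r}\beta\Big/\binom{q-1}\beta.$$

The weight $W$ vanishes at the integers $N<r\le q-1$. For $j\le N$, the Hahn polynomial with parameters $(0,\beta,N)$ is

$$\varphi_j(r)=\sum_{k=0}^j(-1)^k\binom jk\frac{(j+\beta+1)^{\overline k}}{N^{\underline k}}\binom rk.\tag{6}$$

It has degree $j$ and $\varphi_j(0)=1$. In this normalization, the orthogonality relation (Koekoek et al., 2010, Section 9.5) reads

$$\sum_{r=0}^{q-1}W(r)\varphi_i(r)\varphi_j(r)=\frac{\mathbf 1\{i=j\}}{\lambda_j},\qquad\lambda_j=\frac{2j+\beta+1}{q+j}\,\pi_j,\qquad\pi_j=\prod_{i=0}^{j-1}\frac{N-i}{q+i}.$$

Observe that $\lambda_j=\pi_j-\pi_{j+1}$. For $d\le N$, the kernel $K=\sum_{j\le d}\lambda_j\varphi_j$ therefore satisfies

$$K(0)=\sum_rW(r)K(r)^2=1-\pi_{d+1},\qquad\sum_rW(r)K(r)P(r)=P(0)\quad\text{if }\deg P\le d.\tag{7}$$

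### C.2. Proof of Lemma 4

Take $\beta=C-1-2d$ and $\kappa=K(0)$. The target profile is $P=WK^2/\kappa$. By (7), it is nonnegative, sums to one, and has $P(0)=\kappa$. Moreover,

$$1-\kappa=\prod_{i=0}^d\left(1-\frac{\beta+1+2i}{q+i}\right)\le e^{-(d+1)(C-d)/(2q)}\le e^{-(d+1)C/(4q)}.$$

It remains to realize $P$ with small scores. For $t\le2d$, define

$$u_t(j)=\binom jt\cdot\frac{\binom{C-1-j}\beta}{\binom{C-1}\beta}\cdot\frac{N^{\underline t}}{(2d)^{\underline t}}.$$

Counting the choices of $t$ marked and $\beta$ unmarked items that fall in the sample gives

$$\mathbb E\left[\binom{J_r}t\binom{C-1-J_r}\beta\right]=\binom rt\binom{q-1-r}\beta\frac{(C-1)^{\underline{t+\beta}}}{(q-1)^{\underline{t+\beta}}}.$$

Thus $\mathbb E\,u_t(J_r)=W(r)\binom rt$.

We have $u_t(j)=0$ unless $t\le j\le2d$. In that range, the middle factor of $u_t(j)$ is

$$\frac{(2d)^{\underline j}}{(C-1)^{\underline j}}\le\frac{(2d)^{\underline t}}{(C-1)^{\underline t}}.$$

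Also $(C-1)^{\underline t}\ge(C/e)^t$, because this product contains the $t$ largest factors of $(C-1)!\ge(C/e)^{C-1}$. Hence

$$0\le u_t(j)\le\binom jt\left(\frac{eq}C\right)^t.\tag{8}$$

Write $K(r)=\kappa\sum_{k\le d}b_k\binom rk$. For $j\le d$, each factor of the rising factorial in (6) is at most $C$, and each factor of $N^{\underline k}$ is at least $q-C\ge q/2$. Since $K/\kappa$ is a convex combination of $\varphi_0,\dots,\varphi_d$,

$$|b_k|\le\binom dk\left(\frac{2C}q\right)^k.\tag{9}$$

Classifying pairs of subsets by their union gives $\binom rk\binom rl=\sum_{t\le k+l}n_{klt}\binom rt$ with $n_{klt}\ge0$. Define

$$a_j=\frac{q\kappa}C\sum_{k,l\le d}b_kb_l\sum_{t\le k+l}n_{klt}\,u_t(j).$$

Then $P_a=P$, and $a_j=0$ for $j>2d$. Each of $\lambda_0,\dots,\lambda_d$ is at most $C/q$, so $q\kappa/C\le d+1$. For $j\le2d$, (8) and (9) give

$$|a_j|\le(d+1)\left(\sum_{k\le d}\binom dk(2e)^k\binom jk\right)^2\le(d+1)\big(4(1+2e)\big)^{2d}\le(d+1)\,663^d.$$

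Therefore $\|a\|_2\le\sqrt{2d+1}\,(d+1)\,663^d\le(2\sqrt3\cdot663)^d\le e^{8d}$. □

### C.3. Proof of Theorem 5

Take $\beta=0$ and $d=C-1$, so that $W=1$ and $\pi_{d+1}=\omega$. This is the discrete Chebyshev case, also used by Wu and Yang (2018). By (7), $\delta_0-K$ annihilates all polynomials of degree less than $C$, and

$$(\delta_0-K)(0)=\omega,\qquad\|\delta_0-K\|_2^2=\omega,\qquad\sum_rK(r)=1.$$

For the lower bound, normalize $\delta_0-K$ in $\ell_1$. By the Cauchy–Schwarz inequality, the resulting $\psi$ has $\psi(0)\ge\sqrt{\omega/q}$. Lemma 3 applies for every $T$.

For the upper bound, note that $|K(r)|\le\sqrt\omega$ for $r\ge1$. Hence

$$P=\frac{K+\sqrt\omega}{1+q\sqrt\omega}$$

is nonnegative, sums to one, and has $P(0)\ge1/(1+q\sqrt\omega)$. For each $t<C$, the scores $a_j=\binom jt$ have a profile that is a nonzero multiple of $\binom rt$. Every polynomial of degree less than $C$, including $P$, is therefore a profile. Letting $T\to\infty$ in Theorem 4 gives

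$$\mathcal E(q,C,\infty)\le\log(1+q\sqrt\omega)\le q\sqrt\omega.\qquad\square$$

## D. Lower bound for the agnostic loss (Theorem 6)

Fix $\epsilon\in(0,1)$, and choose $\zeta\in(0,1)$ so small that

$$\Gamma=\epsilon\,2^{1-q}\log(1/\zeta)\ge\log(q/\epsilon).$$

Let $\mathcal Y$ be the disjoint union of $[q]$ and $\{0,1\}^q$. For $j\in[q]$ and $x\in\{0,1\}^q$, set

$$h_k(j)=\begin{cases}c&\text{if }j=k,\\c\epsilon&\text{otherwise,}\end{cases}\qquad h_k(x)=\begin{cases}c&\text{if }x_k=1,\\c\zeta&\text{otherwise,}\end{cases}$$

where $c$ is the common normalizer.

In instance $b\in[q]$, domain $j$ puts mass $1-\epsilon$ on the point $j$. It spreads the remaining mass uniformly over the strings of even parity if $j=b$, and over the strings of odd parity otherwise. Any $q-1$ bits are uniform under either parity. The law of the transcript therefore does not depend on $b$.

All domains have the same entropy, so up to a common constant their losses are $\mathbb E\log(c/h_\alpha)$, whose integrand is nonnegative. In domain $b$, the zero string contributes exactly $\Gamma$. The agnostic loss of any $\alpha$ is thus at least

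$$(1-\epsilon)\log\frac1{\alpha_b+\epsilon}+\Gamma.$$

Now consider the ensemble $(1-\epsilon)h_b+\frac\epsilon q\sum_kh_k$. It assigns probability at least $c\epsilon/q$ to every point except the zero string. Its loss on each domain $j\ne b$ is therefore at most $\log(q/\epsilon)\le\Gamma$. Its loss on domain $b$ is at most

$$\Gamma+\log\frac1{1-\epsilon}+\epsilon\log\frac q\epsilon.$$

Subtract the two bounds, average over $b$, and apply Jensen's inequality. The average expected excess loss is at least

$$(1-\epsilon)\log\frac1{1/q+\epsilon}-\log\frac1{1-\epsilon}-\epsilon\log\frac q\epsilon,$$

which tends to $\log q$ as $\epsilon\to0$. □
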